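\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mg}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Competitive Exclusion in Reasoning:\\ Why Outcome Rewards Leave One Solution per Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
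\maketitle

\begin{abstract}
Reinforcement learning from verifiable rewards raises the accuracy of language models and narrows the set of solutions they produce. Existing accounts of this collapse give every response its own parameter, which leaves open whether shared parameters or learned features can avoid it. We prove collapse in both settings, for sampled updates, autoregressive policies and many prompts, from every initialization and with any step size and group size. (i)~For log-linear policies with generic features of any dimension, GRPO, RLOO and centered pass@$k$ training obey an almost-sure dichotomy. Either the error stays bounded away from zero, or each prompt ends with \emph{exactly one} solution and every other solution decays as a power of the error. (ii)~For every smooth network with a learned logit scale and a generic logit offset, if the error vanishes and the weights stay bounded, then diversity on the prompts being trained vanishes in time average. (iii)~For log-linear policies, STaR-type rules satisfy a finite-time inequality between diversity and error. The first two results come from a \emph{competitive exclusion principle}: two solutions can coexist only if each of them alone accounts for the whole long-run motion of the model.
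\end{abstract}

\section{Introduction}

\paragraph{Accuracy rises and solutions disappear.}
A reasoning model is trained by sampling several traces for a prompt, checking them with a verifier, and moving toward the correct ones. The verifier has no preference among correct traces. The trained model nevertheless produces far fewer of them than the model it started from \citep{dang,zhou}, and its performance at large sampling budgets can fall \citep{yue}.

\paragraph{Why the parameterization matters.}
\citet{source} call this the reasoning--creativity trade-off. Their Diversity Decay Theorem describes it for replicator models of three algorithms, on the simplex of traces for one prompt. In a language model, however, all prompts and prefixes share parameters. An update that suppresses one error also changes the odds between correct solutions elsewhere, and it can favor the rarer solution. The usual argument, that a likelier trace is sampled more and so becomes likelier still, then fails. Section~\ref{sec:escape} gives a two-parameter model in which GRPO drives the error to zero and keeps two solutions alive.

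\paragraph{The question.}
\begin{quote}
\emph{When parameters are shared and features are learned, can training on outcomes alone make a policy perfectly accurate and leave it diverse?}
\end{quote}

\paragraph{The answer: only in degenerate cases.}
Late in training, the model is driven by its few remaining errors. Suppose that two solutions are both still in use. By chance, the correct samples will sometimes all equal the same one for many updates in a row. We show that such a streak lets the model suppress its errors strictly faster, unless an algebraic coincidence holds, and that with positive probability the gain is never lost. Coexistence is therefore not a possible long-run behavior.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{One solution per prompt.} With generic shared features, success implies almost-sure fixation on a single trace for every prompt, and the other traces obey power laws (Theorem~\ref{thm:linear}).
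\item \textbf{Collapse with feature learning.} A time-averaged form holds for smooth networks of any width and depth, with no rank assumption on the tangent kernel and no assumption that the weights converge (Theorem~\ref{thm:net}).
\item \textbf{A general mechanism.} The exclusion principle (Theorem~\ref{thm:excl}) holds for every positive semidefinite kernel. Rules that keep learning from all-correct groups collapse for a second reason, which gives a finite-time bound (Theorem~\ref{thm:star}).
\end{enumerate}

\paragraph{Road-map.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the model. Section~\ref{sec:collapse} states the collapse theorems, Section~\ref{sec:regime} the principle behind them, and Section~\ref{sec:escape} its exceptions. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Collapse with one parameter per response.}
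\citet{dang} study sampled REINFORCE and GRPO on a bandit with several equally good arms and one bad arm. \citet{sinha} derive the log-ratio dynamics of the softmax gradient flow, and \citet{lochab} compute the one-step drift of sampled GRPO. \citet{zombori} prove a winner-take-all theorem for softmax regression with a set of acceptable labels. These arguments rely on the larger of two correct logits receiving the larger update. In the replicator model of \citet{source}, GRPO is instead neutral among correct traces and loses diversity through noise. Corollary~\ref{cor:tabular} shows that this neutrality is lost when the update is applied to the logits.

\paragraph{Shared parameters and margins.}
The closest setting is that of \citet{he}. They analyze the same centered group updates for log-linear autoregressive policies, measure time in groups that trigger an update, and identify the role of the least number of failures needed for one. They give a sharp condition for almost-sure success and convergence to the max-margin direction. Their guarantee assumes fixed features and a unique correct sequence per prompt, so it does not concern diversity. Max-margin limits go back to \citet{soudry}, and \citet{tarzanagh} connect them to the selection of one token by attention.

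\paragraph{Tools.}
Our fluid limits follow the Lyapunov method for nonsmooth stochastic approximation \citep{bhs,davis}. Describing extinction through ergodic measures on the boundary comes from population dynamics \citep{hening}, as does the term competitive exclusion. The martingale mechanism behind Theorem~\ref{thm:star} is familiar from model collapse \citep{shumailov}. Classical results on avoiding unstable points \citep{pemantle} use vanishing steps near a finite equilibrium. Here the logit steps do not vanish and the ties lie at infinity. The streak argument of Appendix~\ref{app:excl}, which takes the place of those results, is the main new step.

\section{Training from Outcome Rewards}\label{sec:setup}

\subsection{Traces, Error and Diversity}

There are finitely many prompts $x$, drawn with probabilities $\nu_x>0$. Each has a finite rooted tree whose internal nodes are prefixes $h$, whose edges are tokens, and whose leaves are traces $y$. A verifier splits the traces of $x$ into nonempty sets $\cC_x$ (correct) and $\cI_x$ (incorrect). Let $\cI=\bigcup_x\cI_x$, let $\cE$ be the set of all edges, and let $\cE(h)$ be the edges leaving $h$, which we call siblings. We write $x(y)$ for the prompt of $y$, $h\prec y$ if $y$ passes through $h$, and $y(h)$ for the edge it takes there.

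Logits $z\in\R^\cE$ define next-token probabilities $p(e)$ by a softmax on each $\cE(h)$. The probability and the score of a trace are
\[
P(y)=\prod_{h\prec y}p(y(h)),\qquad
s_p(y)=\sum_{h\prec y}\Big(\one_{y(h)}-\sum_{e\in\cE(h)}p(e)\one_e\Big),
\]
where $\one_e$ is a coordinate vector. Thus $s_p(y)=\nabla_z\log P(y)$, and both formulas still make sense when some $p(e)$ vanish. The \emph{error} and the \emph{diversity} are
\[
L=\sum_x\nu_xP(\cI_x),\qquad
D_x=1-\sum_{y\in\cC_x\cup\cI_x}P(y)^2,\qquad D=\sum_x\nu_xD_x .
\]
So $D_x$ is the probability that two samples for $x$ differ. When it vanishes, so do entropy and every average pairwise semantic distance.

\subsection{Update Rules}

At each step we draw a prompt and $G$ independent traces for it. If $m$ of them fail, we form
\begin{equation}\label{eq:rule}
g=a_m\bar s^{+}-b_m\bar s^{-},
\end{equation}
where $\bar s^{+}$ and $\bar s^{-}$ are the mean scores of the correct and incorrect samples, and an empty mean is zero. A model $z(\theta)$ with Jacobian $J$ is updated by $\theta\leftarrow\theta+\eta J^\top g$. We treat two families of rules.

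\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Contrastive rules of order $j$}, where $1\le j<G$. These have $a_m=b_m=0$ for $m<j$ and $a_j=b_j>0$. On-policy GRPO \citep{shao} has $a_m=b_m=\sqrt{m(G-m)}/G$, and RLOO \citep{ahmadian} has $a_m=b_m\propto m(G-m)$. Both have order one. The centered pass@$k$ advantages of \citet{chen} have order $k$ when $k<G$.
\item \textbf{Imitative rules}, which have $a_0>0$ and are assigned order $j=0$. The on-policy gradient form of STaR \citep{zelikman} and REINFORCE without a baseline have $a_m=(G-m)/G$ and $b_m=0$.
\end{enumerate}
The coefficients for $m>j$ are arbitrary. We absorb $a_j$ into $\eta$, so $a_j=1$.

A step is \emph{informative} if at least $j$ samples fail. Other steps change nothing, so almost surely there are infinitely many informative ones. The index $n$ counts all steps and $k$ counts informative steps. Constants $c,C>0$ may depend on the model, the rule and $\eta$, and $|\cdot|$ is the Euclidean norm.

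\section{Collapse Under Outcome Rewards}\label{sec:collapse}

\subsection{Shared Features: One Solution per Prompt}

A \emph{log-linear} policy has $z=z^{\rm base}+\Phi\theta$, with $\Phi\in\R^{\cE\times d}$ and any $d\ge1$.

\begin{definition}\label{def:generic}
$\Phi$ is \emph{generic} if $\det(A^\top\Phi\Phi^\top B)\ne0$ for every $m\le d$ and all $A,B\in\{0,\pm1\}^{\cE\times m}$ of rank $m$.
\end{definition}

Almost every $\Phi$ is generic. Indeed, there are finitely many determinants, and each is a nonzero polynomial in $\Phi$: at $\Phi=[\Phi'\ 0]$, with $\Phi'$ having $m$ columns, it equals $\det(A^\top\Phi')\det(B^\top\Phi')$.

\begin{theorem}[Diversity decay with shared features, cf.\ Appendix~\ref{app:linear}]\label{thm:linear}
Train a log-linear policy with generic features by a contrastive rule of order $j$. For every $z^{\rm base}$, $\theta_0$ and $\eta>0$, almost surely one of the following holds.
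\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The error stays bounded away from zero: $\inf_nL_n>0$.
\item Every prompt $x$ has a correct trace $y^\star_x$ with $P_n(y_x^\star)\to1$. Moreover, there are exponents $\kappa(y)>0$ such that
\[
L_n=n^{-1/j+o(1)},\qquad P_n(y)=L_n^{\kappa(y)+o(1)}\quad\text{for every other trace }y .
\]
\end{enumerate}
The exponents lie in a finite set that depends only on $\Phi$, the trees and the verifier. The probability of (b) tends to one as $L_0\to0$, uniformly over the initial parameters with error $L_0$.
\end{theorem}

The collapse is not caused by a lack of capacity, since generic features with $d\ge|\cE|$ represent every positive policy. Alternative (a) has to be allowed, since sampled training can fail even on solvable problems \citep{he}. With one logit per trace there is no such alternative, and the exponent is explicit.

\begin{corollary}[One logit per trace, cf.\ Appendix~\ref{app:linear}]\label{cor:tabular}
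Take one prompt, one-token traces and $z=\theta$. Use a contrastive rule with $b_G=0$ and $a_m=b_m\ge0$ for $0<m<G$, such as GRPO. Almost surely one correct trace takes all the mass, and every other correct trace satisfies $P_n(y)=L_n^{|\cI|/(|\cI|+1)+o(1)}$.
\end{corollary}

\subsection{Neural Networks: Collapse with Feature Learning}

Let $f:\R^d\to\R^\cE$ be any $C^\infty$ map, for example a transformer with smooth activations evaluated on all prefixes. We give it a learned scale $\beta\in\R$ and a fixed offset $\xi\in\R^\cE$, and train both $\beta$ and the weights $w$:
\begin{equation}\label{eq:net}
z=\beta\,\big(f(w)+\xi\big),\qquad
\beta\leftarrow\beta+\eta\,(\partial_\beta z)^\top g,\qquad
w\leftarrow w+\frac{\eta}{1+\beta^2}\,(\partial_wz)^\top g .
\end{equation}
The factor $1/(1+\beta^2)$ keeps the change in the logits per update of order one as the model grows confident. The offset plays the part of generic features and can be arbitrarily small.

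\begin{theorem}[Diversity decay in networks, cf.\ Appendix~\ref{app:net}]\label{thm:net}
Use any contrastive or imitative rule. Let $x_k$ be the prompt of the $k$th informative step and $p_k$ the policy at that step. Then
\begin{equation}\label{eq:cesaro}
\frac1N\sum_{k<N}D_{x_k}(p_k)\longrightarrow0
\end{equation}
almost surely on each of the following events.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item \textbf{Any smooth architecture.} In the model \eqref{eq:net}, with $\xi$ outside a Lebesgue-null set and with any initialization and $\eta>0$: the event that $L_k\to0$ and $w_k$ stays bounded.
\item \textbf{Any slowly varying kernel.} In any differentiable model, with a step size $\eta(\theta)>0$ and tangent kernel $K_k=\eta(\theta_k)J_kJ_k^\top$: the event that $L_k\to0$, that $K_k$ stays in a compact set of positive definite matrices, that $K_{k+1}-K_k\to0$, and that $z_{k+1}-z_k-K_kg_k\to0$.
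\end{enumerate}
\end{theorem}

Part (i) allows far fewer parameters than prefixes. Part (ii) needs no genericity. It covers tabular autoregressive policies, and a linear output layer on linearly independent prefix embeddings.

\subsection{Imitative Rules: A Finite-Time Trade-off}

\begin{theorem}[Cf.\ Appendix~\ref{app:rest}]\label{thm:star}
Train a log-linear policy by an imitative rule, and suppose that sibling edges have distinct feature vectors. There is a constant $C$, independent of the initial logits, such that for every $N\ge1$,
\[
\frac1N\sum_{n<N}\E\,D(p_n)^2\ \le\ C\Big(\frac1N\sum_{n<N}\E L_n+\frac1{\sqrt N}\Big).
\]
\end{theorem}

\noindent\textbf{Scope note.} Theorems~\ref{thm:linear} and~\ref{thm:net} are asymptotic, and constants may depend on the size of the trees. Theorem~\ref{thm:net} assumes that training succeeds, and it says nothing about a prompt that supplies a vanishing share of the informative groups. We do not treat KL penalties, momentum, length-dependent weights, or DPO, whose weights depend on likelihood ratios.

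\section{The Structure of Late Training}\label{sec:regime}

Throughout this section the rule is contrastive of order $j$.

\subsection{The Boundary Chain}

As the error vanishes, the policy alone no longer determines the next update. We also need the relative sizes of the remaining errors. Put
\[
F(z)=-\frac1j\log\sum_x\nu_xP(\cI_x)^j,\qquad
q(y)=\nu_{x(y)}^{1/j}\exp(F(z))\,P(y)\quad(y\in\cI).
\]
Note that $L\le\exp(-F)\le CL$. The \emph{state} $\sigma(z)=(p,q)$ belongs to the compact set $\Sigma$ of pairs in which $p$ is a probability vector on each $\cE(h)$, $q\ge0$, and $\sum_xq(\cI_x)^j=1$.

A change $u\in\R^\cE$ in the logits acts on all of $\Sigma$. With $Z_h(u)=\sum_{e\in\cE(h)}p(e)\exp(u_e)$, define
\[
\ell_y(u)=\sum_{h\prec y}\big(u_{y(h)}-\log Z_h(u)\big),\qquad
F_\sigma(u)=-\frac1j\log\sum_x\Big(\sum_{y\in\cI_x}q(y)\exp\ell_y(u)\Big)^j,
\]
and let $\sigma^u=(p^u,q^u)$, where
\[
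p^u(e)=p(e)\exp(u_e)/Z_h(u)\quad(e\in\cE(h)),\qquad q^u(y)=q(y)\exp\big(\ell_y(u)+F_\sigma(u)\big).
\]
An \emph{ideal group} at $\sigma$ consists of a prompt $x$, traces $y^-_1,\dots,y^-_j\in\cI_x$, and traces $y^+_1,\dots,y^+_{G-j}$ of $x$. It has probability $\prod_iq(y_i^-)\prod_iP(y_i^+)$. Its update $g$ is the mean score of the $y_i^+$ minus the mean score of the $y_i^-$.

Let $\Sigma_0\subset\Sigma$ be the states with $L=0$. For a positive semidefinite matrix $K$, the \emph{boundary chain} on $\Sigma_0$ draws an ideal group and moves from $\sigma$ to $\sigma^{Kg}$. A \emph{regime} for $K$ is an ergodic invariant probability measure of this chain. Lemma~\ref{lem:limit} shows that successful training is described in time average by mixtures of regimes.

\subsection{Competitive Exclusion}

An edge is \emph{supported} if $p(e)>0$. An incorrect trace is \emph{active} if $q(y)>0$, and a prompt is active if it has an active trace. The chain preserves these sets, so they are constant in a regime. A \emph{selector} $\tau$ chooses one supported edge $\tau(h)$ at every prefix. We write $s_\tau(y)=\sum_{h\prec y}(\one_{y(h)}-\one_{\tau(h)})$.

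The \emph{tie space} $V\subset\R^\cE$ of a regime is spanned by two kinds of vectors:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item $\one_e-\one_{e'}$, for supported siblings $e,e'$ in the tree of an active prompt;
\item $s_\tau(y)-s_\tau(y')$, for a selector $\tau$ and active traces $y,y'$.
\end{itemize}
These \emph{generators} have entries in $\{0,\pm1\}$, so only finitely many tie spaces can occur.

\begin{theorem}[Competitive exclusion, cf.\ Appendix~\ref{app:excl}]\label{thm:excl}
Consider a regime for $K$, and let $\lambda=\E g$ be its mean update.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For each active prompt choose any trace $y_x^\star$ with $P(y_x^\star)>0$. There is a probability distribution $\zeta$ on pairs of an active trace $y$ and a selector $\tau$ such that
\begin{equation}\label{eq:excl}
K\lambda=K\,\E_\zeta\big[s_\tau(y^\star_{x(y)})-s_\tau(y)\big].
\end{equation}
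\item If $K$ is injective on $V$, then every active prompt has exactly one trace of positive probability.
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:excl} is the long-run velocity of the logits. The right side is a velocity produced by rewarding a single solution per prompt. For one-token traces and $K=\Phi\Phi^\top$, the theorem and the relation $K\lambda\perp V$ from its proof have a simple meaning: if $\Phi^\top\lambda\neq0$, then every choice of surviving solutions has the \emph{same} max-margin separator from the active errors.

\section{Where Diversity Can Survive}\label{sec:escape}

Theorem~\ref{thm:linear} is false without a condition on the features.

\begin{proposition}[Cf.\ Appendix~\ref{app:rest}]\label{prop:example}
Take one prompt and four one-token traces. Give the correct traces features $(1,\pm1)$ and the incorrect traces features $(-1,\pm2)$. Run GRPO with $G=2$ from $z^{\rm base}=0$ and $\theta_0=0$. Then $L_n\to0$ almost surely. The probability that two correct samples differ, averaged in expectation over the first $N$ mixed groups, is at least $\frac12\exp(-2-9\eta)$ for every $N$.
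\end{proposition}

Here, favoring either solution promotes a more extreme error, and correcting that error restores the balance. Both solutions have the max-margin direction $(1,0)$. By Theorem~\ref{thm:linear}, almost every perturbation of the features ends this coexistence.

A robust remedy must therefore change something besides the step size, the group size, or the choice of rule within our two families. One option is to use information about correct traces beyond their reward, as the creativity kernel of \citet{source} and the reweighting schemes of \citet{sinha} and \citet{lochab} do.

\section{Concluding Insights}

The reasoning--creativity trade-off survives parameter sharing, autoregressive generation and, in time average, feature learning. Under contrastive rules it arises because committing to one solution suppresses the remaining errors faster than keeping several. Under imitative rules, the noise from training on the model's own correct samples is enough.

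\subsection{Testable Predictions}

For long runs on a fixed set of prompts with generic frozen features, Theorem~\ref{thm:linear} predicts the following.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Power laws.} On logarithmic axes, the probability of a losing solution against the training error has a positive limiting slope.
\item \textbf{Pass@$k$ training delays collapse.} It slows the decay of the error to $n^{-1/k}$, but its slopes come from the same finite list as those of GRPO.
\item \textbf{Easy prompts also collapse.} A prompt that no longer produces errors still ends with one solution, through updates made for other prompts.
\end{enumerate}

\appendix

\section{Stochastic Ascent at Large Scales}\label{app:fluid}

Our potentials are neither convex nor concave, but from far away they look piecewise linear. This appendix records what that implies for stochastic gradient ascent with a constant step.

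\begin{definition}
A $C^1$ function $H:\R^d\to\R$ is \emph{admissible}, with a finite family of \emph{slopes} $r_i\in\R^d$, if there are positive weights $\omega_i(\theta)$ summing to one such that, for all $\theta$ and $i$,
\[
\nabla H(\theta)=\sum_i\omega_i(\theta)r_i,\qquad
|H(\theta)-\ip{r_i}{\theta}|\le C\big(1-\log\omega_i(\theta)\big).
\]
\end{definition}

Admissible functions are Lipschitz. They remain admissible after a linear substitution or the addition of an affine function. Let $\cM$ be the finite set of minimum-norm points of the convex hulls of nonempty subfamilies of slopes. The \emph{deviation} of a finite path $(\theta_k)$ is
\[
\max_m\Big|\theta_m-\theta_0-\sum_{k<m}\nabla H(\theta_k)\Big|.
\]

\begin{lemma}[Fluid limits]\label{lem:fluid}
Let $H$ be admissible and $T\in\{1,2\}$. For infinitely many $N$, let $(\theta^N_k)_{k\le TN}$ be paths with uniformly bounded increments and deviation $o(N)$. Write $\theta^N(t)=\theta^N_{\lfloor tN\rfloor}$. Along a subsequence,
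\[
\frac{\theta^N(t)-\theta^N(0)}N\to X(t),\qquad \frac{H(\theta^N(t))-H(\theta^N(0))}N\to\varphi(t)
\]
uniformly on $[0,T]$, where $X$ and $\varphi$ are Lipschitz and have the following property. Let
\[
Q(t)=\{i:H(\theta^N(t))-\ip{r_i}{\theta^N(t)}=o(N)\}.
\]
For almost every $t$, $X'(t)$ is the minimum-norm point of $\conv\{r_i:i\in Q(t)\}$, and $\varphi'(t)=|X'(t)|^2$.
\end{lemma}

\begin{proof}
Arzel\`a--Ascoli gives $X$ and $\varphi$. Pass to a further subsequence along which
\[
\big(H(\theta^N(0))-\ip{r_i}{\theta^N(0)}\big)/N\to o_i\in[-\infty,\infty]
\]
and $\omega_i(\theta^N(\cdot))$ converges weakly in $L^2$ to $\bar\omega_i$. Almost everywhere, $\bar\omega$ is a probability vector and $X'=\sum_i\bar\omega_ir_i$.

Put $\Delta_i(t)=o_i+\varphi(t)-\ip{r_i}{X(t)}$, so that $Q(t)=\{i:\Delta_i(t)=0\}$. Where $\Delta_i\neq0$, admissibility gives $\omega_i(\theta^N(t))\to0$, so $\bar\omega_i=0$ almost everywhere on that set. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, for almost every $t$, we have $\ip{r_i}{X'}=\varphi'$ for all $i\in Q(t)$. Averaging against $\bar\omega$ gives $\varphi'=|X'|^2$. Thus $X'$ lies in the hull and is orthogonal to $r_i-X'$ for every $i\in Q(t)$, which makes it the minimum-norm point.
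\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
Let $H$ be admissible. Let $(\theta_k)$ be an adapted process with bounded increments whose conditional means are $\nabla H(\theta_k)+\varepsilon_k$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\varepsilon_k=0$ and $0$ is not in the convex hull of the slopes, then $H(\theta_k)\to\infty$ almost surely.
\item If $|\varepsilon_k|\le C\exp(-H(\theta_k))$ and $H(\theta_0)\ge M$, then $\liminf_kH(\theta_k)/k>0$ with probability $1-o(1)$ as $M\to\infty$, uniformly in $\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If all slopes vanish, both claims are vacuous. Otherwise let $a>0$ be the least squared norm of a nonzero point of $\cM$.

(a) By the martingale strong law, the first $N$ steps have deviation $o(N)$. Every fluid limit has $\varphi'\ge a$, so $\liminf H(\theta_N)/N\ge a$.

(b) Let $B$ bound the change of $H$ in one step. We claim that there are $\delta>0$ and $N_0$ such that every path of length $N\ge N_0$ with the given increment bound, with $H(\theta_0)\ge2BN$, and with deviation at most $\delta N$ satisfies
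\begin{equation}\label{eq:gain}
H(\theta_N)\ge H(\theta_0)+aN/2 .
\end{equation}
Otherwise, apply Lemma~\ref{lem:fluid} to a sequence of counterexamples with deviation $o(N)$. Along them $H\ge BN$. For fixed $t$ and large $N$, it follows that $\ip{r_i}{\theta^N(t)}>0$ for all $i\in Q(t)$. The hull of these slopes omits $0$, so $\varphi'\ge a$ almost everywhere. This contradicts the failure of \eqref{eq:gain}.

Now cut time into consecutive windows, giving a window that starts at $\theta$ the length $N=\lfloor H(\theta)/2B\rfloor$. Within it, $|\varepsilon_k|\le C\exp(-BN)\le\delta/2$ if $N$ is large. By the maximal Azuma--Hoeffding inequality, \eqref{eq:gain} fails with conditional probability at most $C\exp(-cN)$. Until the first failure the window lengths grow geometrically, so the probability of any failure is $o(1)$ as $M\to\infty$. If none occurs, then throughout a window $[k,k+N]$ we have $H\ge\max(ak/4,BN)$. This is linear growth.
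\end{proof}

\section{From Training to the Boundary Chain}\label{app:chain}

This appendix verifies admissibility and shows that regimes describe successful training. The following facts are immediate from the definitions. The map $(\sigma,u)\mapsto\sigma^u$ is continuous and preserves supports, and
\begin{equation}\label{eq:cocycle}
\begin{gathered}
(\sigma^u)^{u'}=\sigma^{u+u'},\qquad F_\sigma(u+u')=F_\sigma(u)+F_{\sigma^u}(u'),\\
\sigma(z)^u=\sigma(z+u),\qquad F_{\sigma(z)}(u)=F(z+u)-F(z).
\end{gathered}
\end{equation}
Also $\nabla\ell_y(u)=s_{p^u}(y)$, and for every selector $\tau$,
\begin{equation}\label{eq:ell}
\ell_y(u)=\ip{s_\tau(y)}{u}+\sum_{h\prec y}\log\frac{p^u(\tau(h))}{p(\tau(h))}.
\end{equation}

Given traces $y_x^\star$ with $P(y_x^\star)>0$, define $F^\star_\sigma(u)$ and $q^{\star u}$ by replacing $\ell_y$ with $\ell_y-\ell_{y^\star_{x(y)}}$ in the formulas for $F_\sigma(u)$ and $q^u$. A \emph{streak group} at $u$ has incorrect traces drawn with probability $\prod_iq^{\star u}(y_i^-)$, all from one prompt $x$, and has every $y_i^+$ equal to $y_x^\star$. Its update uses the scores $s_{p^u}$. Every streak group has positive probability as an ideal group at $\sigma^u$.

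\begin{lemma}[Two potentials]\label{lem:pot}
Fix $\sigma\in\Sigma$, and let $y$ range over active traces and $\tau$ over selectors.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $F_\sigma$ is admissible with slopes $-s_\tau(y)$. The ideal update at $\sigma^u$ has mean $\nabla F_\sigma(u)$.
\item $F_\sigma^\star$ is admissible with slopes $s_\tau(y^\star_{x(y)})-s_\tau(y)$. The streak update at $u$ has mean $\nabla F^\star_\sigma(u)$.
\item $F_\sigma^\star\le F_\sigma+C$, where $C$ depends on $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $y_i^-$ at $\sigma^u$ has the law $\pi(y)=q^u(y)\,q^u(\cI_{x(y)})^{j-1}$. Differentiation gives $\nabla F_\sigma(u)=-\sum_y\pi(y)s_{p^u}(y)$. This is the mean update, because each $y_i^+$ has mean score zero.

The score $s_{p^u}(y)$ is the average of $s_\tau(y)$ when the edges $\tau(h)$ are drawn independently from $p^u$. We therefore take $\omega_{y,\tau}=\pi(y)\prod_hp^u(\tau(h))$. By \eqref{eq:ell} and the definition of $q^u$,
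\begin{equation}\label{eq:cob}
F_\sigma(u)+\ip{s_\tau(y)}u=\log\frac{q^u(y)}{q(y)}-\sum_{h\prec y}\log\frac{p^u(\tau(h))}{p(\tau(h))}.
\end{equation}
All the numbers $q^u(y)$ and $p^u(\tau(h))$ lie in $[\omega_{y,\tau},1]$, which proves (a).

Part (b) is the same calculation with $q^{\star u}$ in place of $q^u$, using \eqref{eq:ell} for both $y$ and $y^\star_{x(y)}$. For (c), $\ell_{y_x^\star}(u)$ is the change in $\log P(y_x^\star)$, so it is at most $-\log P(y_x^\star)$.
\end{proof}

\paragraph{Real and ideal groups.}
A real group has prompt $x$, exactly $j$ failures $(y_i^-)$, and successes $(y_i^+)$ with probability
\[
\binom Gj\exp(-jF)\prod_iq(y_i^-)\prod_iP(y_i^+).
\]
It has more than $j$ failures with probability $O(L)\exp(-jF)$. An ideal group has an incorrect $y_i^+$ with probability $O(L)$. Consequently,
\begin{equation}\label{eq:tv}
\text{the informative and ideal laws of $(x,g)$ differ by $O(L)$ in total variation.}
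\end{equation}

\begin{lemma}[Time averages]\label{lem:limit}
Let $\sigma_k=\sigma(z_k)$. Let $w_k$ be a process in a closed subset of a Euclidean space, determined before the $k$th informative group. Let $K(\cdot)$ be continuous and positive semidefinite. Consider the event that
\[
L_k\to0,\quad \sup_k|w_k|<\infty,\quad w_{k+1}-w_k\to0,\quad z_{k+1}-z_k-K(w_k)g_k\to0 .
\]
Almost surely on this event, every subsequential weak limit of $\frac1N\sum_{k<N}\delta_{(\sigma_k,w_k)}$ is a mixture of measures $\rho\otimes\delta_w$, where $\rho$ is a regime for $K(w)$. Along the same subsequence, the time average of any continuous $\psi(\sigma_k,w_k,x_k,g_k)$ converges to its mean under this mixture, with $(x,g)$ from an ideal group.
\end{lemma}

\begin{proof}
For a compactly supported continuous $\psi$, the martingale strong law and \eqref{eq:tv} let us replace each term of the time average by its ideal mean at $(\sigma_k,w_k)$. That mean is continuous in $(\sigma,w)$. Using a countable dense family, we get the last assertion, relative to the weak limit, simultaneously for all continuous $\psi$ and all convergent subsequences.

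Take $\psi=\phi(\sigma^{K(w)g},w)-\phi(\sigma,w)$ with $\phi$ continuous. By \eqref{eq:cocycle} and uniform continuity, its $k$th value is $\phi(\sigma_{k+1},w_{k+1})-\phi(\sigma_k,w_k)+o(1)$, so its time average tends to zero. The weak limit is therefore invariant for the chain $(\sigma,w)\mapsto(\sigma^{K(w)g},w)$. It is carried by $\{L=0\}$. Its ergodic decomposition has the stated form, because this chain does not move $w$.
\end{proof}

\section{Proof of Competitive Exclusion}\label{app:excl}

Run the boundary chain from the regime, so that $(\sigma_k,g_k)$ is stationary and ergodic. Put
\[
v=K\lambda,\qquad S_k=\sum_{i<k}(g_i-\lambda),\qquad u_k=KS_k+kv,
\]
so that $\sigma_k=\sigma_0^{u_k}$. Fix $s_0=s_\tau(y)$ for one selector and one active trace. On an active prompt, the scores $s_p$ and $s_\tau$ of a trace of positive probability lie in $V$, and those of an active trace lie in $s_0+V$. Hence
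\begin{equation}\label{eq:affine}
\text{every update $g$, the mean $\lambda$, and every slope of $F^\star_\sigma$ lie in }-s_0+V .
\end{equation}

\paragraph{Step 1: ties do not drift.}
For each generator $r$ of $V$ there is a function $R_r$, a linear combination of logarithms of coordinates that are positive in the regime, such that
\begin{equation}\label{eq:R}
\ip ru=R_r(\sigma^u)-R_r(\sigma)
\end{equation}
whenever those coordinates are positive at $\sigma$. For $r=\one_e-\one_{e'}$, take $R_r=\log(p(e)/p(e'))$. For the other generators, subtract two instances of \eqref{eq:cob}.

Let $\Pi_V$ be the orthogonal projection onto $V$. By stationarity and \eqref{eq:R}, the sequence $\Pi_Vu_k$ is tight. The ergodic theorem gives $u_k/k\to v$. Therefore
\begin{equation}\label{eq:tight}
v\perp V,\qquad\text{and the sequence }\Pi_VKS_k\text{ is tight.}
\end{equation}
Likewise $F_{\sigma_0}(u_k)+\ip{s_0}{u_k}$ is tight by \eqref{eq:cob}, and $F_{\sigma_0}(u_k)=\sum_{i<k}F_{\sigma_i}(Kg_i)$. Dividing by $k$ gives an identity needed in Appendix~\ref{app:linear}:
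\begin{equation}\label{eq:energy}
\E\,F_\sigma(Kg)=-\ip{s_0}v=\lambda^\top K\lambda .
\end{equation}

\paragraph{Step 2: the streak.}
Fix a starting state $\sigma$, with the supports of the regime, from which $S_k/k\to0$ almost surely. Almost every state qualifies.

Since $v\perp V$, the vector $v$ is constant on supported siblings in active trees, and $\ip{s_\tau(y)}v$ is the same for all active $y$. Adding a multiple of $v$ to $u$ therefore changes neither $p^u$ on active trees nor, by \eqref{eq:ell}, $q^u$. So it does not change the law of the ideal update.

It follows that $\tilde\theta_k=K^{1/2}S_k$ is a Markov chain. From $\theta$ it draws an ideal update $g$ at $\sigma^{K^{1/2}\theta}$ and moves by $K^{1/2}(g-\lambda)$. Define
\[
H(\theta)=F_\sigma(K^{1/2}\theta)-\ip\lambda{K^{1/2}\theta},\qquad
H^\star(\theta)=F^\star_\sigma(K^{1/2}\theta)-\ip\lambda{K^{1/2}\theta}.
\]
By Lemma~\ref{lem:pot}, both functions are admissible and $H\ge H^\star-C$. The chain $\tilde\theta_k$ has drift $\nabla H$. The auxiliary chain that uses streak groups in place of ideal groups has drift $\nabla H^\star$.

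Suppose that \eqref{eq:excl} fails for every $\zeta$. The slopes of $H^\star$ are the vectors $K^{1/2}\big(s_\tau(y^\star_{x(y)})-s_\tau(y)-\lambda\big)$, so their convex hull omits $0$. By Lemma~\ref{lem:escape}(a), $H^\star\to\infty$ along the auxiliary chain, and hence $H\to\infty$ along it.

Every finite path of the auxiliary chain has positive probability for $\tilde\theta_k$. Thus $\tilde\theta_k$ reaches $\{H\ge M\}$ with positive probability for every $M$. By Lemma~\ref{lem:escape}(b), $H(\tilde\theta_k)$ grows linearly with positive probability. This is impossible, since $H$ is Lipschitz and $\tilde\theta_k/k\to0$ almost surely. Part (i) follows.

\paragraph{Step 3: no active error passes through a fork.}
Now assume that $K$ is injective on $V$. By \eqref{eq:affine} we may cancel $K$ in \eqref{eq:excl}:
\begin{equation}\label{eq:cancel}
\lambda=\E_\zeta\big[s_\tau(y^\star_{x(y)})-s_\tau(y)\big].
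\end{equation}
Call a node \emph{reachable} if all edges leading to it are supported. An \emph{exit} is an unsupported edge leaving a reachable prefix. Since $L=0$, every incorrect trace contains exactly one exit. At an exit $e$, equation \eqref{eq:cancel} reads $\lambda_e=-\zeta(y\text{ uses }e)$. So the law of the exit of $y$ under $\zeta$ is determined by $\lambda$, whatever the choice of $y^\star$. The exit determines which reachable nodes $y$ visits.

Suppose that a reachable prefix $h$ of an active prompt $x$ has two supported edges $e\ne e'$. By the previous paragraph, the numbers $\mu(h)=\zeta(h\prec y)$ and $\mu(e)=\zeta(y\text{ uses }e)$ do not depend on $y^\star$. Write $I_x,I_h,I_e,I_\tau$ for the indicators of the events $x(y)=x$, $h\prec y$, $y$ uses $e$, and $\tau(h)=e$. Note that $I_x\ge I_h$.

If we choose $y_x^\star$ through $e$, coordinate $e$ of \eqref{eq:cancel} gives
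\[
\lambda_e=\E_\zeta\big[I_x(1-I_\tau)-I_e+I_hI_\tau\big]\ \ge\ \mu(h)-\mu(e).
\]
If we choose $y_x^\star$ through $e'$, with its own distribution $\zeta'$, it gives
\[
\lambda_e=\E_{\zeta'}\big[-I_xI_\tau-I_e+I_hI_\tau\big]\ \le\ -\mu(e).
\]
Hence $\mu(h)=0$, and $\lambda$ vanishes at every exit at or below $h$. An exit coordinate of $g$ is minus the fraction of the incorrect samples that use it. So no active trace passes through $h$.

\paragraph{Step 4: noise removes the remaining forks.}
Keep the same $h$ and $e$. By Step 3, only the samples $y_i^+$ contribute to coordinate $e$ of $g$. Given the state, this coordinate has mean zero and positive variance.

We use the central limit theorem of \citet{billingsley}: for a stationary ergodic martingale difference sequence with variance $s^2<\infty$, the partial sums divided by $\sqrt k$ converge in law to $N(0,s^2)$. It shows that coordinate $e$ of $S_k$ is not tight.

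On the other hand, $S_k\in V$ by \eqref{eq:affine}. The map $\Pi_VK$ is invertible on $V$, because $K$ is positive semidefinite and injective there. So $S_k$ is tight by \eqref{eq:tight}. This contradiction shows that no such $h$ exists, and proves part (ii). \qed

\section{Log-Linear Policies}\label{app:linear}

We prove Theorem~\ref{thm:linear}. Replacing $\Phi$ by $\sqrt\eta\,\Phi$ and $\theta$ by $\theta/\sqrt\eta$, we may take $\eta=1$. Put $K=\Phi\Phi^\top$, $H(\theta)=F(z^{\rm base}+\Phi\theta)$, and
\[
c_y(z)=\sum_{h\prec y}\Big(\max_{e\in\cE(h)}z_e-z_{y(h)}\Big),\qquad \mg(\theta)=\min_{y\in\cI}c_y(\Phi\theta).
\]
These two functions are Lipschitz and positively homogeneous. They satisfy $\log P(y)=-c_y(z)+O(1)$ and $H=\mg+O(1)$. Genericity is first used in Step 4.

\paragraph{Step 1: small error leads to a growing margin.}
By Lemma~\ref{lem:pot}(a) at $\sigma(z^{\rm base})$, $H$ is admissible. By \eqref{eq:tv}, the drift of $\theta_k$ is $\nabla H+O(\exp(-H))$. If $\inf_nL_n=0$, then $H(\theta_k)$ exceeds every $M$. Apply Lemma~\ref{lem:escape}(b) at the first such time and let $M\to\infty$. We find that $\liminf H(\theta_k)/k>0$ almost surely on $\{\inf_nL_n=0\}$. The same lemma shows that this event has probability $1-o(1)$ as $L_0\to0$. We work on this event from now on.

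\paragraph{Step 2: the direction converges.}
The martingale strong law shows that the first $2N$ informative steps have deviation $o(N)$. Any fluid limit from Lemma~\ref{lem:fluid} has $\varphi=\mg(X)$, and $\ip{r_i}X=\varphi$ for $i\in Q(t)$. Hence $\ip{X}{X'}=\mg(X)$ almost everywhere. With $W(\theta)=\mg(\theta)-|\theta|^2/2$, this gives
\begin{equation}\label{eq:W}
\frac{d}{dt}W\Big(\frac Xt\Big)=\frac{|X'|^2}t-\frac{2\ip X{X'}}{t^2}+\frac{|X|^2}{t^3}=\frac1t\Big|X'-\frac Xt\Big|^2 .
\end{equation}

The sequence $W_k=W(\theta_k/k)$ is bounded and has increments $O(1/k)$. Suppose it does not converge. Choose $\alpha<\alpha'$ strictly between its lower and upper limits, with $\alpha'\notin W(\cM)$. There are arbitrarily large $N<N'$ such that $W_N\ge\alpha'>W_k$ for $N<k\le N'$, and $W_{N'}\le\alpha$. The increment bound gives $W_N\to\alpha'$ and $N'\ge(1+\delta)N$ for a fixed $\delta\in(0,1)$.

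In a fluid limit along these $N$, the function $W(X/t)$ equals $\alpha'$ at $t=1$ and is at most $\alpha'$ on $[1,1+\delta]$. By \eqref{eq:W} it is constant there, and $X/t=X'\in\cM$ almost everywhere on that interval. This contradicts the choice of $\alpha'$.

So $W_k$ converges. By \eqref{eq:W}, every fluid limit has $X/t=X'\in\cM$ almost everywhere. Thus every limit point of $\theta_k/k$ lies in the finite set $\cM$. Since the increments of $\theta_k/k$ tend to zero, we conclude that
\begin{equation}\label{eq:dir}
\theta_k/k\to\vartheta\in\cM,\qquad \gamma:=\mg(\vartheta)=|\vartheta|^2>0 .
\end{equation}
The equality follows from $\ip X{X'}=\mg(X)$, and positivity from Step 1. Put $v=\Phi\vartheta$.

\paragraph{Step 3: a regime with this velocity.}
Apply Lemma~\ref{lem:limit} with constant $K$, taking $\psi=\Phi^\top g$ and $\psi=F_\sigma(Kg)$. Both sums telescope. Writing $\lambda_\rho$ for the mean update of a regime $\rho$ and averaging over the mixture, \eqref{eq:energy} and \eqref{eq:dir} give
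\[
\E\big[\Phi^\top\lambda_\rho\big]=\vartheta,\qquad
\E\big|\Phi^\top\lambda_\rho\big|^2=\lim_k H(\theta_k)/k=|\vartheta|^2 .
\]
Therefore $\Phi^\top\lambda_\rho=\vartheta$ for almost every $\rho$. If an edge does not maximize $v$ among its siblings, its probability tends to zero, so it is unsupported in almost every $\rho$. Fix a regime with both properties, with mean update $\lambda$ and tie space $V$.

\paragraph{Step 4: genericity breaks every tie.}
Let $m=\dim V$, and let the columns of $A$ be generators forming a basis of $V$. By \eqref{eq:tight}, the nonzero vector $\vartheta$ is orthogonal to $\Phi^\top V$. If $m\ge d$, Definition~\ref{def:generic} applied to $d$ columns of $A$ would give $\Phi^\top V=\R^d$. So $m<d$. Then $A^\top KA$ is invertible, and $K$ is injective on $V$. By Theorem~\ref{thm:excl}, each active prompt has a single trace $y_x^\star$ of positive probability.

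Let $\chi$ be the indicator vector of the exits. Then $\chi\perp V$ and $\ip\chi{s_0}=1$, so $s_0\notin V$. Take any $r\in\{0,\pm1\}^\cE\setminus V$. Since $m+1\le d$, the matrix $[A\ r]^\top K[A\ s_0]$ is invertible. By \eqref{eq:affine}, $\lambda$ is a nonzero combination of the columns of $[A\ s_0]$, and $A^\top K\lambda=0$. Hence
\[
\ip rv=r^\top K\lambda\ne0 .
\]

For an active prompt, apply this to $r=\one_{y_x^\star(h)}-\one_e$, where $h\prec y^\star_x$ and $e$ is another edge at $h$. The edge $e$ is an exit, so $\ip\chi r\ne0$ and $r\notin V$. Thus $y^\star_x(h)$ is the strict maximizer of $v$ at $h$.

For an inactive prompt, all vectors of $V$ vanish on its tree. So no difference of two siblings lies in $V$, and $v$ has no ties there. Let $y_x^\star$ follow the maximizing edges. In both cases $c_y(v)>0$ for every trace $y\ne y_x^\star$ of $x$.

\paragraph{Step 5: rates.}
By \eqref{eq:dir}, $\log P_k(y)=-kc_y(v)+o(k)$ and $\log L_k=-k\gamma+o(k)$. Hence $P_k(y_x^\star)\to1$, the trace $y_x^\star$ is correct, and $\kappa(y)=c_y(v)/\gamma$. The set $\cM$ depends only on $\Phi$, the trees and the verifier, and the ratio $c_y(v)/\gamma$ is unchanged when $\Phi$ is rescaled. So the exponents lie in a finite set as claimed.

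The wait for the next informative step is conditionally geometric, with a parameter between $cL_k^j$ and $CL_k^j$. It differs from its mean by more than a factor $k^2$ with probability at most $2/k^2$. By Borel--Cantelli, the $k$th informative step occurs at time $n=\exp(j\gamma k+o(k))$. Thus $L_n=n^{-1/j+o(1)}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:tabular}]
The terms involving $p$ cancel in \eqref{eq:rule}, so correct logits never decrease and incorrect logits never increase. Thus $L_k\le L_0<1$, and an informative group has exactly $j$ failures with probability bounded below. Each such group adds $\eta$ to the sum of the correct logits. Hence $L_k\to0$ almost surely, and Steps 1--3 apply with $K=\eta I$.

By Theorem~\ref{thm:excl}, the regime of Step 3 has $\lambda=\one_{y^\star}-\mu$ for a correct trace $y^\star$ and a probability vector $\mu$ on $\cI$. So $v=\eta(\one_{y^\star}-\mu)$. The identity $\mg(\vartheta)=|\vartheta|^2$ reads $\min_{y\in\cI}\mu(y)=|\mu|^2$, which forces $\mu$ to be uniform. Therefore $\gamma=\eta(1+1/|\cI|)$, while $c_y(v)=\eta$ for every other correct $y$. Step 5 finishes the proof.
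\end{proof}

\section{Neural Networks}\label{app:net}

We prove Theorem~\ref{thm:net}, first for contrastive rules. It suffices to verify the hypotheses of Lemma~\ref{lem:limit} and to show that $K(w)$ is injective on the tie space of almost every regime in the mixture. Then Theorem~\ref{thm:excl} gives $D_x=0$ on its active prompts. Taking $\psi=D_x(p)$ shows that every subsequential limit in \eqref{eq:cesaro} is zero.

For part (ii), take $w_k=K_k$ and $K(w)=w$. Every limiting kernel is positive definite.

\paragraph{Part (i): slow variation.}
Let $\bar f=f+\xi$, let $f'$ be the Jacobian of $f$, and put
\[
K(w)=\eta\big(\bar f(w)\bar f(w)^\top+f'(w)f'(w)^\top\big).
\]
If $L_k\to0$, then $|z_k|\to\infty$. Since $w_k$ is bounded, $|\beta_k|\to\infty$. By \eqref{eq:net}, $w_{k+1}-w_k=O(1/|\beta_k|)$. Taylor's theorem gives
\[
z_{k+1}-z_k=(\beta_{k+1}-\beta_k)\bar f(w_{k+1})+\beta_k\big(f(w_{k+1})-f(w_k)\big)=K(w_k)g_k+O(1/|\beta_k|).
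\]
So Lemma~\ref{lem:limit} applies.

\paragraph{Part (i): injectivity.}
The theorem of \citet{sard} says that the critical values of a $C^\infty$ map between Euclidean spaces form a null set. Apply it to $\Pi_Vf:\R^d\to V$ for each of the finitely many possible nonzero tie spaces. For $\xi$ outside a null set, we obtain, for all such $V$ and all $w$,
\begin{equation}\label{eq:sard}
\bar f(w)\perp V\quad\Longrightarrow\quad f'(w)^\top\text{ is injective on }V .
\end{equation}

For almost every component $\rho\otimes\delta_w$ of the mixture and $\rho$-almost every $\sigma$, the point $(\sigma,w)$ lies in the support of the limiting measure. It is therefore the limit of a subsequence of $(\sigma_k,w_k)$. Let $r$ be a generator of the tie space $V$ of $\rho$. By \eqref{eq:R}, applied at the state $\sigma(0)$ of zero logits,
\[
\beta_k\ip r{\bar f(w_k)}=\ip r{z_k}=R_r(\sigma_k)-R_r(\sigma(0)).
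\]
The right side is bounded along the subsequence, because $R_r$ is finite and continuous at $\sigma$. Since $|\beta_k|\to\infty$, we get $\bar f(w)\perp V$. By \eqref{eq:sard}, $r^\top K(w)r\ge\eta|f'(w)^\top r|^2>0$ for every nonzero $r\in V$, as required.

\paragraph{Imitative rules.}
Drop $q$ from the state and call every prompt active. Let an ideal group consist of $x\sim\nu$ and $G$ independent traces, with $g$ their mean score. The real and ideal updates agree unless a trace fails, so \eqref{eq:tv} and Lemma~\ref{lem:limit} still hold.

Now $V$ is spanned by the sibling differences alone. We have $g\in V$ and $\lambda=0$, and $\Pi_VKS_k$ is tight by \eqref{eq:R}. There are no active errors, so Step 4 of Appendix~\ref{app:excl} applies to every reachable fork and gives Theorem~\ref{thm:excl}(ii). The arguments above are then unchanged. \qed

\section{The Finite-Time Bound and the Example}\label{app:rest}

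\begin{proof}[Proof of Theorem~\ref{thm:star}]
Rescale so that $\eta=1$, and put $K=\Phi\Phi^\top$. For a prefix $h$ of a prompt $x$, let $P(h)$ be the probability of reaching it, and put $\alpha_h=\nu_xP(h)$ and $\delta_h=1-\sum_{e\in\cE(h)}p(e)^2$. Let $\Gamma_h$ be the covariance matrix of $\one_e$ when $e\in\cE(h)$ is drawn from $p$. Two different traces part at exactly one prefix, so
\[
D=\sum_h\alpha_hP(h)\delta_h,\qquad\text{and hence}\qquad D^2\le C\sum_h\alpha_h\delta_h^2
\]
by Cauchy--Schwarz.

The function $\Psi(z)=\sum_h\log\sum_{e\in\cE(h)}\exp(z_e)$ is Lipschitz and has Hessian $\sum_h\Gamma_h$. A bounded change of the logits changes all probabilities, and hence all variances, by bounded factors. So, for $u$ in a fixed bounded set,
\[
\Psi(z+u)\ge\Psi(z)+\ip{\nabla\Psi(z)}u+c\sum_hu^\top\Gamma_hu .
\]

Let $\tilde g$ be the mean score of all $G$ samples. It equals $g$ except with probability at most $GL$. It has mean zero and covariance $G^{-1}\sum_h\alpha_h\Gamma_h$. For $u=K\tilde g$, keeping only the term $h$ of this covariance gives
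\[
\E\,u^\top\Gamma_hu\ \ge\ \frac{\alpha_h}G\tr\big[(\Phi^\top\Gamma_h\Phi)^2\big]
\ \ge\ \frac{\alpha_h}{Gd}\big(\tr\Phi^\top\Gamma_h\Phi\big)^2\ \ge\ c\,\alpha_h\delta_h^2 .
\]
The last step uses $\tr\Phi^\top\Gamma_h\Phi=\frac12\sum_{e,e'\in\cE(h)}p(e)p(e')|\Phi_e-\Phi_{e'}|^2$ and the distinctness of the rows $\Phi_e$ of siblings. Therefore
\[
\E\big[\Psi(z_{n+1})-\Psi(z_n)\big]\ge c\,\E D(p_n)^2-C\,\E L_n .
\]
On the other hand, $\sum_n\tilde g_n$ is a martingale with bounded increments, so
\[
\E\big[\Psi(z_N)-\Psi(z_0)\big]\le C\,\E|z_N-z_0|\le C\sqrt N+C\sum_{n<N}\E L_n .
\]
Sum the first inequality over $n<N$ and divide by $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Only mixed groups change $\theta$, and almost surely there are infinitely many. After $k$ of them, $\theta=(2\eta k,t_k)$, where
\[
t_{k+1}=t_k+\eta(\epsilon-2\epsilon'),
\]
and $\epsilon,\epsilon'\in\{\pm1\}$ have conditional means $\tanh t_k$ and $\tanh 2t_k$. The best correct logit exceeds the best incorrect logit by $4\eta k-|t_k|\ge\eta k$, so $L\to0$.

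Since $t(2\tanh2t-\tanh t)\ge t\tanh t\ge|t|-1$,
\[
\E\big[t_{k+1}^2-t_k^2\big]\le2\eta\big(1-\E|t_k|\big)+9\eta^2 .
\]
Summing gives $\frac1N\sum_{k<N}\E|t_k|\le1+9\eta/2$. Two correct samples differ with probability $1/(2\cosh^2t_k)\ge\frac12\exp(-2|t_k|)$. Jensen's inequality completes the proof.
\end{proof}

\end{document}
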